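# Computing Single Source Shortest Paths with a Near-Optimal Number of Single-Objective Fitness Evaluations

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Baswana et al. [FOGA 2009] proved that a (1+1) EA with a single-objective fitness function solves the single source shortest path problem in polynomial time. Behind their work lies the question whether several objectives allow faster search than one. We answer it, up to logarithmic factors, for three classes of algorithms.

Our main result is an algorithm that uses only mutation and fitness comparisons. In each step it chooses an earlier individual and a set of vertices, whose predecessors are redrawn uniformly from all $n$ vertices and are never shown to it. On every directed graph with positive real weights, it finds a shortest path tree with $\mathcal O(n^2\log^5 n)$ single-objective evaluations in expectation. The best previous bound for such algorithms was $\mathcal O(n^3)$. We also show that, in the worst case, every black-box algorithm needs $\Omega(n^2/\log n)$ evaluations of this fitness function.

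**Categories and Subject Descriptors:** F.2 [Theory of Computation]: Analysis of Algorithms and Problem Complexity

**General Terms:** Theory, Algorithms

## 1. INTRODUCTION

The single source shortest path (SSSP) problem is a standard test case in the runtime analysis of evolutionary algorithms (EAs). Scharnow, Tinnefeld and Wegener [16] encoded a solution by one predecessor per vertex and treated the path length of each vertex as a separate objective. Their (1+1) EA needs $\mathcal O(n^3)$ fitness evaluations, which is tight [4].

Baswana, Biswas, Doerr, Friedrich, Kurur and Neumann [1] analyzed the single objective obtained by adding up the path lengths. They proved an upper bound of $\mathcal O(n^3\log(n+w_{\max}))$ for integer weights up to $w_{\max}$ (see also [6]) and a lower bound of $\Omega(n^3)$. A representation that is given the edge set improves the upper bounds on sparse graphs [5].

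These results compare two particular algorithms. The broader question raised in [1] is whether multi-objective fitness functions lead to more efficient EAs. It concerns the best algorithm for each fitness function, and so belongs to black-box complexity [9, 14].

Doerr, Kötzing, Lengler and Winzen [7] studied the SSSP problem on undirected graphs from this point of view; see also the survey [8]. Unrestricted algorithms need $\Theta(n)$ multi-objective evaluations. With a single objective $\mathcal O(n^2)$ evaluations suffice, and we know of no earlier superlinear lower bound.

To exclude algorithms that simply write down the predecessors they want, the authors of [7] introduced *redirecting unbiased* operators. In this model they proved a lower bound of $\Omega(n^2)$ and, using crossover, an upper bound of $\mathcal O(n^2\log n)$. For mutation alone, the best bound remained the $\mathcal O(n^3)$ of randomized local search.

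We close both gaps up to logarithmic factors. A comparison-based algorithm that chooses which vertices to mutate, but has no influence on their new predecessors, needs only $\mathcal O(n^2\log^5 n)$ single-objective evaluations. This holds for all directed graphs and all positive weights. No black-box algorithm can do with $o(n^2/\log n)$ such evaluations. Two further lower bounds, which adapt arguments from [7] and [14], complete the following table of worst-case complexities. Logarithmic factors are omitted.

| Algorithms | Single-objective | Multi-objective |
|---|---|---|
| unrestricted | $n^2$ (Theorem 8) | $n$ [7] |
| mutation of chosen vertices, with or without unbiased crossover | $n^2$ (Theorems 7, 10) | $n^2$ (Theorems 7, 10) |
| mutation of randomly chosen vertices | $n^3$ (Theorem 10) | $n^3$ (Theorem 10) |

Thus several objectives save a factor of about $n$ for unrestricted algorithms, and at most logarithmic factors in the other two classes. The cubic runtime of the EAs in [1, 16] cannot be avoided by other selection rules or mutation rates. It can be avoided by choosing where to mutate.

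The difficulty is an asymmetry of the representation. About $n$ mutations of one vertex try all edges entering it. Dijkstra's algorithm [3], however, needs the edges *leaving* the vertex it has just finished, and trying these one endpoint at a time takes about $n^2$ mutations. We therefore sort the outgoing edges of all vertices in advance, sharing the cost among many vertices. An edge $(x,y)$ affects the fitness only if $x$ is connected to the source without $y$. For this reason we first have to learn the dominators of the unknown graph.

Section 2 defines the classes of algorithms and three subroutines. Section 3 proves the upper bound and Section 4 the lower bounds. Section 5 lists some open questions.

## 2. ALGORITHMS

Let $G=(V,E)$ be a directed graph without loops on $n$ vertices, with weights $w\colon E\to\mathbb R_{>0}$. Every vertex is assumed to be reachable from the source $s$, and $\delta(v)$ denotes the distance from $s$ to $v$. An undirected graph is treated as a directed graph with both orientations of each edge.

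An *individual* $\mathbf u$ assigns to every vertex $v\ne s$ a *pointer* $\mathbf u(v)\in V$. As in [7], and unlike in [1], a vertex may point to itself. This counts as using a missing edge.

A vertex is *connected* in $\mathbf u$ if following the pointers leads from it to $s$ and all pairs $(\mathbf u(v),v)$ on the way are edges. Let $C(\mathbf u)$ be the set of connected vertices, including $s$. The cost $f_{\mathbf u}(v)$ of a connected vertex is the length of its path. Every other vertex has cost $d_{\text{penalty}}$. The single-objective fitness is
$$f_{\mathbf u}=\sum_{v\ne s}f_{\mathbf u}(v).$$
We take $d_{\text{penalty}}=n\,w_{\max}$ as in [1], but the upper bound holds for every larger penalty as well. The multi-objective fitness is the vector of all costs, with $\infty$ for disconnected vertices.

An algorithm knows $V$ and $s$, but neither $E$ nor $w$. Its *optimization time* is the number of individuals evaluated until the first shortest path tree is evaluated.

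An *unrestricted* algorithm may evaluate any individuals. A *redirecting unbiased* algorithm starts from a uniformly random individual and sees only fitness values. In each step it chooses some earlier individuals and a random operator that produces an offspring from them. The operator must commute, in distribution, with every map that permutes the $n$ possible pointer values separately at each vertex. Two subclasses use only one parent $\mathbf u$.

* *Selective mutation.* The algorithm chooses a set $A\subseteq V\setminus\{s\}$. The offspring $\operatorname{mut}(\mathbf u,A)$ is obtained by redrawing the pointers of $A$ independently and uniformly from $V$.
* *Blind mutation.* The algorithm chooses a number $r$. Then $r$ distinct vertices are picked uniformly at random, and each receives a uniformly random pointer different from its current one.

On our search space, the EAs of [1, 16] use blind mutation. An algorithm is *comparison-based* if it only learns, for pairs of evaluated individuals, which has the smaller fitness or that they tie.

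The *descendants* of $v$ are the vertices from which the pointers lead to $v$ along edges of $G$, including $v$ itself. This set does not depend on $\mathbf u(v)$, and neither do the costs of the vertices outside it. Every path is shorter than the penalty, so we have the following monotonicity property.

**(M)** If only the pointer of $v$ varies, the fitness is largest exactly when $v$ is disconnected. Otherwise it increases strictly with the cost of $v$.

Put $\Lambda=\lceil 5\ln n\rceil$. We repeatedly draw at least $\Lambda/p$ independent offspring in order to see an outcome of probability at least $p$. Missing the outcome is called a *failure* and has probability at most $n^{-5}$. We assume that no failure occurs, and account for this in the proof of Theorem 7.

**LEMMA 1.** *The following subroutines can be carried out with selective mutation and comparisons.*

*a) $\operatorname{Cut}(\mathbf u,v,z)$ requires that at least $z-1$ vertices other than $v$ are disconnected. It changes only the pointer of $v$, and the new connected set is $C(\mathbf u)$ without the descendants of $v$. It also reports whether $v\in C(\mathbf u)$. It uses $\mathcal O(n\Lambda/z)$ evaluations.*

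*b) $\operatorname{Test}(\mathbf u,A)$ requires $A\cap C(\mathbf u)=\emptyset$. It decides whether some edge leads from $C(\mathbf u)$ to $A$, using $n\Lambda$ evaluations.*

*c) $\operatorname{Attach}(\mathbf u,y)$ requires that $y\notin C(\mathbf u)$ has an in-neighbor in $C(\mathbf u)$. It keeps the pointers of $C(\mathbf u)$ and returns an individual with connected set $C(\mathbf u)\cup\{y\}$ in which $y$ has cost*
$$\min\{f_{\mathbf u}(x)+w(x,y)\mid x\in C(\mathbf u),\ (x,y)\in E\}.$$
*It uses $\mathcal O(n\log^2 n)$ evaluations.*

*Proof.* a) Return the worst of $\lceil n\Lambda/z\rceil$ offspring $\operatorname{mut}(\mathbf u,\{v\})$. A pointer to $v$ itself or to a disconnected vertex leaves $v$ disconnected, and such a pointer is drawn with probability at least $z/n$. By (M), $v$ is disconnected in the result, and the result is worse than $\mathbf u$ exactly if $v\in C(\mathbf u)$.

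b) Draw $n\Lambda$ offspring $\operatorname{mut}(\mathbf u,A)$ and answer yes if one is better than $\mathbf u$. The vertices of $C(\mathbf u)$ keep their costs, so an offspring is better exactly if its connected set is larger. This happens exactly if it uses an edge from $C(\mathbf u)$ to $A$. Each such edge is drawn with probability $1/n$.

c) Take the best of $n\Lambda$ offspring $\operatorname{mut}(\mathbf u,\{y\})$. By (M), $y$ has the stated cost. Then cut the vertices outside $C(\mathbf u)\cup\{y\}$ one after another, the $j$th with $z=j$. This is allowed because a cut never connects a vertex. The number of evaluations is $\mathcal O(\sum_j n\Lambda/j)$. □

The same sequence of cuts turns the initial individual into one with connected set $\{s\}$. We call $\mathcal O(n\log^2 n)$ evaluations a *unit*. One unit pays for a call of Attach or for a binary search with Test.

## 3. UPPER BOUND

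The algorithm has three stages. The first finds four vertex orders in which all relevant edges can be observed. The second sorts these edges by weight. The third runs Dijkstra's algorithm on the sorted lists.

A vertex $y$ *dominates* $x$ if every path from $s$ to $x$ contains $y$. We use the following theorem of Georgiadis and Tarjan [12], which extends a result of Whitty [18].

**THEOREM 2 ([12]).** *If all vertices of a directed graph are reachable from $s$, then the graph has two spanning trees, directed away from $s$, such that for every vertex $x$ the two tree paths to $x$ have only dominators of $x$ in common.*

For $Y\subseteq V\setminus\{s\}$, let $R(Y)$ be the set of vertices reachable from $s$ in $G-Y$, and let $U(Y)=V\setminus R(Y)$. Note that $Y\subseteq U(Y)$. Moreover,
$$Y\subseteq R(Y')\ \text{ and }\ Y'\subseteq R(Y)\quad\Longrightarrow\quad U(Y)\cap U(Y')=\emptyset. \tag{1}$$
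Indeed, take a path from $s$ to any vertex $x$. If it avoids $Y\cup Y'$, then $x\in R(Y)$. Otherwise its last vertex in $Y\cup Y'$ lies, say, in $Y$. That vertex is reachable in $G-Y'$, and hence so is $x$.

Suppose that $C(\mathbf u)\cap Y=\emptyset$. We can *extend $\mathbf u$ to $R(Y)$* as follows. While Test finds an edge from the connected set to a disconnected vertex outside $Y$, locate such a vertex by binary search and attach it. The final connected set is $R(Y)$, and the cost is $\mathcal O(1+|R(Y)\setminus C(\mathbf u)|)$ units.

Every individual that we keep in the first stage arises from the one with connected set $\{s\}$ by a sequence of calls of Attach. Whenever we attach a vertex $y$, we use binary search to find the first individual in this sequence whose connected set contains an in-neighbor of $y$. The vertex $x$ added last to that set is such an in-neighbor, and we record the edge $(x,y)$. This costs one more unit.

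Let $H$ be the graph of recorded edges. By induction, for each kept individual $\mathbf u$, every vertex of $C(\mathbf u)$ is reachable from $s$ in $H$ within $C(\mathbf u)$.

We call $y$ *resolved* once we have kept an individual with connected set $R(\{y\})$. Resolving the vertices separately could take $\Theta(n^2)$ units. The next lemma shares this work among the vertices of a path.

**LEMMA 3.** *Suppose that some simple path starting at $s$ visits the given vertices $y_1,\dots,y_k\ne s$ in this order, and let $Y=\{y_1,\dots,y_k\}$. From a kept individual with connected set $R(Y)$, all vertices of $Y$ can be resolved in $\mathcal O(|U(Y)|\log n)$ units.*

*Proof.* For $k\le 1$ there is nothing to do. Otherwise put $c=\lfloor k/2\rfloor+1$, $y_0=s$, and
$$R_i=R(\{y_{i+1},\dots,y_c\})\qquad(0\le i<c).$$
These sets are increasing and contain $R(Y)$, and the given path shows that $y_i\in R_i$. Extend the given individual successively to $R_0,\dots,R_{c-1}$.

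For $1\le j\le c$, let $a(j)$ be the least $i$ such that $y_j$ has an in-neighbor in $R_i$. We have $a(j)\le j-1$, and we find $a(j)$ by binary search. Since $k\le|U(Y)|$, all of this takes $\mathcal O(|U(Y)|)$ units.

Let $K$ be the acyclic graph on $\{0,\dots,c\}$ with the edges $(j-1,j)$ and $(a(j),j)$. Each edge $(i,j)$ of $K$ corresponds to a path in $G$ from $y_i$ to $y_j$ with no inner vertex in $\{y_1,\dots,y_c\}$. For $(j-1,j)$ this is a piece of the given path. For $(a(j),j)$, take a path inside $R_{a(j)}$ from $s$ to an in-neighbor of $y_j$, and let $y_i$ be its last vertex among $y_0,\dots,y_{a(j)}$. The in-neighbor then lies in $R_i$, so $i=a(j)$ by minimality.

Call $i$ with $0<i<c$ a *separator* if it dominates $c$ in $K$. No edge of $K$ jumps over a separator $i$, so $a(j)\ge i$ for all $j>i$. Hence all edges leaving $R_{i-1}$ end in $y_i$, which gives $R(\{y_i\})=R_{i-1}$. Thus $y_i$ is already resolved.

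By Theorem 2, $K$ has two paths from $0$ to $c$ whose only common inner vertices are the separators. Give the other inner vertices of the first path color 1, and those of the second path color 2. Then go through the vertices $j$ on neither path in increasing order. Give $j$ the color of $j-1$, or color 1 if $j-1$ has no color.

By induction, every colored vertex is reachable from $0$ without using the other color. The vertex $c$ is reachable without color 1, and also without color 2.

Let $Y_1$ and $Y_2$ consist of the $y_j$ of color 1 and 2, and let $Y_3=\{y_c,\dots,y_k\}$. Translating the paths of $K$ to $G$, and continuing from $y_c$ along the given path, we obtain
$$Y_2\cup Y_3\subseteq R(Y_1),\qquad Y_1\cup Y_3\subseteq R(Y_2).$$
The given path also shows $Y_1\cup Y_2\subseteq R(Y_3)$. By (1), the sets $U(Y_1),U(Y_2),U(Y_3)$ are pairwise disjoint subsets of $U(Y)$.

For each nonempty $Y_i$, extend the given individual to $R(Y_i)$ and recurse. By disjointness, each level of the recursion costs $\mathcal O(|U(Y)|)$ units in total. Since $|Y_i|\le\lceil k/2\rceil$, there are $\mathcal O(\log n)$ levels. □

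An order of $V$ is *admissible* if it starts with $s$ and every other vertex has an in-neighbor before it.

**LEMMA 4.** *With $\mathcal O(n^2\log^4 n)$ evaluations we can find four admissible orders such that, whenever $y$ does not dominate $x$, the vertex $x$ precedes $y$ in at least one of them.*

*Proof.* First extend the individual with connected set $\{s\}$ to $R(\emptyset)=V$. The recorded edges form a spanning tree $T$.

Let $Y\subseteq V\setminus\{s\}$ be a union of complete subtrees of $T$, so that $R(Y)=V\setminus Y$. Given a kept individual with this connected set, we resolve $Y$ as follows. Let $P$ consist of the vertices of $Y$ whose subtree has more than $|Y|/2$ vertices. They lie on one path of $T$ from $s$, and $U(P)\subseteq Y$. Extend the individual to $R(P)$ and apply Lemma 3. This takes $\mathcal O(|Y|\log n)$ units.

The set $Y\setminus P$ is a disjoint union of complete subtrees with at most $|Y|/2$ vertices each. Start with one group per subtree, and merge the two smallest groups as long as there are at least four. This leaves at most three groups $Y'$, each of size at most $|Y|/2$. For each of them, extend the given individual to $R(Y')$ and recurse.

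Starting with $Y=V\setminus\{s\}$, we resolve all vertices in $\mathcal O(n\log^2 n)$ units. If $y$ does not dominate $x$ in $G$, then $x\in R(\{y\})$, so $H$ now contains a path from $s$ to $x$ that avoids $y$.

Apply Theorem 2 to the known graph $H$. For each of the two trees, take a preorder and the preorder obtained by reversing the order of the children at every vertex. These four orders are admissible. If $y$ does not dominate $x$, then in one of the trees $y$ is not an ancestor of $x$. In one of the two preorders of that tree, $x$ precedes $y$. □

We turn to the second stage. To use a randomly drawn edge, we must find out where it starts. This is expensive for a single edge, so we do it for many edges with the same cuts.

**LEMMA 5.** *Given an admissible order, $\mathcal O(n^2\log^5 n)$ evaluations suffice to compute, for every vertex $x$, a family of $\mathcal O(\log n)$ lists of out-neighbors of $x$. Each list is sorted by increasing $w(x,\cdot)$, and together they contain all out-neighbors that come after $x$.*

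*Proof.* Number the vertices backwards, so that $s=n$ and the last vertex is $1$. Attaching $n-1,\dots,1$ in turn gives an individual $\mathbf u_1$ in which all vertices are connected and every pointer leads to a larger vertex. For $1\le m<n$, let $\mathbf u_{m+1}$ be the result of $\operatorname{Cut}(\mathbf u_m,m,m)$. Then $C(\mathbf u_m)=\{m,\dots,n\}$.

When $m$ is cut, all larger vertices stay connected. Its new pointer is therefore not an edge from a larger vertex. It follows that
$$1,\dots,m-1\text{ are disconnected in every individual that agrees with }\mathbf u_m\text{ on them.} \tag{2}$$

For each power of two $k$, consider the following pairs of integer intervals:

* $Y=[m,m+k)$ and $X=[m+k,m+2k)$, where $m$ is a positive multiple of $2k$;
* $Y=[m,m+k)$ and $X=[m+k,n]$, where $m=k$.

We intersect $X$ with $[1,n]$ and discard the pair if $X$ becomes empty. Any two vertices $y<x$ satisfy $y\in Y$ and $x\in X$ for some pair. It is of the second kind if their binary representations differ in length. Otherwise it is of the first kind, with $k$ given by their highest differing bit. Each $x$ lies in $\mathcal O(\log n)$ of the sets $X$, and
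$$\sum_{(X,Y)}\frac km=\mathcal O(\log^2 n). \tag{3}$$

Fix a pair $(X,Y)$ and put $\mathbf b=\mathbf u_{m+k}$. A *trial* draws $\mathbf t=\operatorname{mut}(\mathbf b,Y)$ and processes it in two steps. By (2), every cut in these steps may use $z=m$.

*Isolating the edges.* For every $y\in Y$, we produce an individual $\mathbf t_y$ from $\mathbf t$ by cutting all other vertices of $Y$. To do so, cut one half of $Y$ and recurse on the other half, and then do the same from $\mathbf t$ with the halves exchanged. This takes $k\log_2 k$ cuts in total.

If $x=\mathbf t(y)$ lies in $C(\mathbf b)$ and $(x,y)\in E$, we call $y$ a *hit*. In this case $C(\mathbf t_y)=C(\mathbf b)\cup\{y\}$ and
$$f_{\mathbf t_y}=f_{\mathbf b}-d_{\text{penalty}}+f_{\mathbf b}(x)+w(x,y)<f_{\mathbf b}. \tag{4}$$
Otherwise $f_{\mathbf t_y}=f_{\mathbf b}$. Thus comparisons identify the hits.

*Finding their tails.* Starting again from $\mathbf t$, cut the vertices of $X\setminus\{s\}$ in increasing order, the $j$th with $z=m+j-1$. Keep all intermediate individuals. None of these cuts disconnects a larger vertex, so a hit $y$ stays connected exactly until $\mathbf t(y)$ is cut.

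Use $\operatorname{Cut}(\cdot,y,m)$ as a connectivity test and perform a binary search over the intermediate individuals. This determines whether $\mathbf t(y)\in X\setminus\{s\}$ and, if so, which vertex it is. If $s\in X$ and $y$ survives all cuts, then $\mathbf t(y)=s$.

A trial uses $\mathcal O(k\log n)$ cuts at vertices of $Y$, each with $\mathcal O(n\Lambda/m)$ evaluations. The cuts in $X$ take $\mathcal O(n\Lambda k/m)$ evaluations for a pair of the first kind. For a pair of the second kind, where $k=m$, they take $\mathcal O(n\Lambda\log n)$. Hence a trial costs $\mathcal O(\frac km\,n\log^2 n)$ evaluations.

We perform $n\Lambda$ trials. Each edge $(x,y)$ with $x\in X$ and $y\in Y$ is drawn with probability $1/n$ per trial, so barring a failure we find all of them. For fixed $x$, equation (4) shows that comparing the corresponding individuals $\mathbf t_y$ sorts these edges by weight. This gives one list for each $x\in X$. By (3), all pairs together take $\mathcal O(n^2\log^5 n)$ evaluations. □

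We apply Lemma 5 to the four orders of Lemma 4. Every edge $(x,y)$ such that $y$ does not dominate $x$ then appears in one of the $\mathcal O(\log n)$ lists of $x$.

In the third stage we maintain an individual $\mathbf u$ with connected set $S$ in which every $x\in S$ has cost $\delta(x)$. No vertex outside $S$ dominates a vertex of $S$, so all edges leaving $S$ appear in the lists. The *key* of a vertex $y\notin S$ is the minimum of $\delta(x)+w(x,y)$ over its in-neighbors $x\in S$. To *probe* $y$ means to compute $\operatorname{Attach}(\mathbf u,y)$. For fixed $\mathbf u$, comparing the results of two probes compares the two keys.

Running Dijkstra's algorithm on sorted lists is a classical idea [17], but advancing through the lists entry by entry could take $\Theta(n^2)$ probes. We avoid this with a halving argument in the style of Frederickson and Johnson [11], combined with the logarithmic method of Bentley and Saxe [2]. Eppstein [10] gave a related reduction from closest pairs to nearest neighbor queries.

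**LEMMA 6.** *Let $X\subseteq S$ and $k=|X|$. With $\mathcal O(k\log n)$ probes we can compute a sequence $Q$ of distinct vertices outside $S$, sorted by key, with the following property. For every edge $(x,y)$ with $x\in X$ and $y\notin S$, either $y\in Q$, or at least $k$ vertices of $Q$ have key at most $\delta(x)+w(x,y)$.*

*Proof.* Initially all $\mathcal O(k\log n)$ lists of the vertices in $X$ are active. In a round that starts with $a$ active lists, each of them in turn probes its first $\lceil 2k/a\rceil$ entries that are outside $S$ and have not yet been probed. A list with fewer such entries probes all of them and becomes inactive.

The *bound* of any other active list is the largest key it has probed in this round. Suppose that the list belongs to $x$, that it has just probed $y'$, and that $y\notin S$ is an entry that is still unprobed. Then the key of $y'$ is at most $\delta(x)+w(x,y')\le\delta(x)+w(x,y)$. So the bound of the list is at most $\delta(x)+w(x,y)$.

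If more than $\lceil a/2\rceil$ lists are still active, keep only the $\lceil a/2\rceil$ with the smallest bounds. These have probed at least $k$ distinct vertices whose keys do not exceed the bound of any discarded list. Hence the entries of the discarded lists have the required property. If $a=1$, we stop after the round, since the last list is exhausted or has itself probed $2k$ suitable vertices.

Let $Q$ consist of all probed vertices. There are $\mathcal O(\log n)$ rounds, and a round uses at most $2k+a$ probes. The values of $a$ sum to $\mathcal O(k\log n)$. □

**THEOREM 7.** *There is a comparison-based algorithm using only selective mutation whose expected optimization time with the single-objective fitness is $\mathcal O(n^2\log^5 n)$ on every directed graph with positive real weights in which all vertices are reachable from $s$.*

*Proof.* After the first two stages, start with $S=\{x_1\}$, where $x_1=s$. Suppose that $S=\{x_1,\dots,x_t\}$ with $t<n$. Let $k_t$ be the largest power of two dividing $t$. Apply Lemma 6 to the block $X_t=\{x_{t-k_t+1},\dots,x_t\}$ and store the resulting sequence $Q_t$.

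Let $B(t)$ consist of $t$ and the positive numbers obtained from it by repeatedly clearing the lowest one-bit. The blocks $X_r$ with $r\in B(t)$ partition $S$, and $t-r<k_r$ for each such $r$. For every $r\in B(t)$, probe the first vertex of $Q_r$ that is not in $S$, if there is one. Let $x_{t+1}$ be one of these vertices with the smallest current key, and attach it.

We claim that $x_{t+1}$ has the smallest key of all vertices outside $S$. Let $(x,y)$ minimize $\delta(x)+w(x,y)$ among the edges leaving $S$, and let $x\in X_r$ with $r\in B(t)$. Fewer than $k_r$ vertices have entered $S$ since $Q_r$ was computed. By Lemma 6, $Q_r$ therefore still contains a vertex outside $S$ whose key at that time was at most $\delta(x)+w(x,y)$. The same holds for the first vertex of $Q_r$ outside $S$. Keys never increase, so the claim follows.

As in Dijkstra's algorithm, $x_{t+1}$ now has cost $\delta(x_{t+1})$, and after $n-1$ steps we have a shortest path tree. Since $\sum_{t<n}k_t=\mathcal O(n\log n)$, the third stage uses $\mathcal O(n\log^2 n)$ probes, that is, $\mathcal O(n^2\log^4 n)$ evaluations.

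Without failures, the three stages take $\mathcal O(n^2\log^5 n)$ evaluations. There are at most that many occasions for a first failure, each of probability at most $n^{-5}$. A run therefore succeeds with probability $1-o(1)$. We restart whenever a run ends, exceeds its budget, or cannot continue. The expected number of runs until the first success is $\mathcal O(1)$. □

The same bound holds with the multi-objective fitness. From the cost vectors we can compare individuals first by the number of disconnected vertices and then by the sum of the finite costs. This is the order induced by a sufficiently large penalty.

## 4. LOWER BOUNDS

We first show that Theorem 7 cannot be improved by more than logarithmic factors, even by algorithms that set pointers freely and see exact fitness values.

**THEOREM 8.** *For every unrestricted algorithm with the single-objective fitness, there is an undirected graph on $n$ vertices with weights in $\{1,2,3\}$ on which its expected optimization time is $\Omega(n^2/\log n)$.*

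The proof uses the standard technique of simulating queries by communication. We need the lower bound for set disjointness.

**THEOREM 9 ([13, 15]).** *Suppose that Alice holds $\alpha\in\{0,1\}^N$ and Bob holds $\beta\in\{0,1\}^N$. Every protocol with shared randomness that decides, with error probability at most $1/3$ on each input, whether $\alpha_i=\beta_i=1$ for some $i$ exchanges $\Omega(N)$ bits in the worst case.*

*Proof of Theorem 8.* Split $V\setminus\{s\}$ into two sets $A$ and $B$ whose sizes differ by at most one. Join $s$ to every vertex of $A$ by an edge of weight $3$. Index the bits of $\alpha$ and $\beta$ by $A\times B$, and join each pair $e=(a,b)$ by an edge of weight $3-\alpha_e-\beta_e$. The edge set and the penalty do not depend on $\alpha$ or $\beta$.

For an individual $\mathbf u$, both players know the number $n_e$ of connected vertices whose path uses $e$. The fitness is a known constant minus
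$$\sum_e n_e\alpha_e+\sum_e n_e\beta_e.$$
Both sums are integers between $0$ and $n^2$. The players can therefore evaluate $\mathbf u$ by exchanging $\mathcal O(\log n)$ bits.

Suppose that the expected optimization time is at most $\tau$ on all these graphs. The players simulate $\lceil 3\tau\rceil$ evaluations. By Markov's inequality, the best individual found is optimal with probability at least $2/3$. They exchange their bits for its at most $n$ edges and answer yes if one of these edges has weight $1$.

If no index satisfies $\alpha_e=\beta_e=1$, there is no such edge. If $e=(a,b)$ does satisfy this, then $\delta(b)=4$, and every optimal individual contains an edge of weight $1$. Theorem 9 now gives $\tau\log n+n=\Omega(n^2)$. □

With the multi-objective fitness, in contrast, an unrestricted algorithm can point all unfinished vertices at the vertex just finished and read off all its outgoing weights at once. This is the source of the linear bound in [7].

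It remains to show that the other two classes gain little from several objectives. Part a) below is essentially the quadratic bound of [7], and we include a proof that covers both fitness functions. Part b) adapts the LeadingOnes argument of Lehre and Witt [14].

**THEOREM 10.** *Let $G$ be the path $s=v_0,v_1,\dots,v_{n-1}$ with unit weights, where $n\ge3$. With either fitness function, the expected optimization time is*

*a) at least $(n-1)^2/2$ for every redirecting unbiased algorithm, with any number of parents per step;*

*b) at least $(n-1)^3/2$ for every algorithm that uses only blind mutation.*

*Proof.* View an individual as a string in $V^{n-1}$, and let $\mathbf z$ be the optimum. Both fitness functions depend only on the length of the longest common prefix of the individual and $\mathbf z$. By unbiasedness, the distribution of the optimization time does not change if $\mathbf z$ is replaced by any other string in this prefix problem. We may thus choose $\mathbf z$ uniformly at random.

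a) The symbol $z_i$ affects only evaluations that are correct in positions $1,\dots,i-1$. Fix $z_1,\dots,z_{i-1}$ and all random choices of the algorithm and its operators. Until one of these evaluations is correct in position $i$, they try a sequence of values there that does not depend on $z_i$. Hence the expected number of evaluations whose first error is in position $i$ is at least $(n-1)/2$. Summing over the $n-1$ positions proves a).

b) For the same reason, the first individual that is correct in positions $1,\dots,k$ is correct in position $k+1$ with probability $1/n$. So each $k\in\{0,\dots,n-2\}$ occurs as the best prefix length found so far with probability $1-1/n$.

While this length is $k$, every possible parent has some number $b\ge1$ of errors in the first $k+1$ positions. An improvement must mutate exactly these $b$ of the $k+1$ positions and give each its correct value. By symmetry, this has probability at most
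$$\binom{k+1}{b}^{-1}(n-1)^{-b}\le\frac1{(k+1)(n-1)}.$$
For $b=k+1$ the inequality uses $(n-1)^k\ge k+1$. The expected optimization time is therefore at least
$$\Bigl(1-\frac1n\Bigr)\sum_{k=0}^{n-2}(k+1)(n-1)=\frac{(n-1)^3}{2}.\qquad\square$$

Part b) is tight up to a constant factor, since randomized local search uses blind mutation and needs $\mathcal O(n^3)$ evaluations on every graph [1, 7].

## 5. CONCLUSION

With the single-objective fitness of [1], selective mutation and comparisons solve the SSSP problem almost as efficiently as any black-box algorithm. Unbiased crossover and several objectives can each improve the worst case by at most logarithmic factors, even when used together. Choosing which vertices to mutate, on the other hand, saves a factor of almost $n$.

Our algorithm stores many individuals and deliberately selects bad offspring, so it is not meant as a practical heuristic. It is open whether an elitist algorithm with a small population and selective mutation can achieve a subcubic bound. It is also open whether the logarithmic factors in Theorems 7 and 8 can be removed.

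## References

[1] S. Baswana, S. Biswas, B. Doerr, T. Friedrich, P. P. Kurur, and F. Neumann. Computing single source shortest paths using single-objective fitness functions. In *Proc. of Foundations of Genetic Algorithms (FOGA '09)*, pages 59–65, 2009.

[2] J. L. Bentley and J. B. Saxe. Decomposable searching problems I: Static-to-dynamic transformation. *Journal of Algorithms*, 1(4):301–358, 1980.

[3] E. W. Dijkstra. A note on two problems in connexion with graphs. *Numerische Mathematik*, 1:269–271, 1959.

[4] B. Doerr, E. Happ, and C. Klein. A tight bound for the (1+1)-EA on the single source shortest path problem. In *Proc. of the IEEE Congress on Evolutionary Computation (CEC 2007)*, pages 1890–1895, 2007.

[5] B. Doerr and D. Johannsen. Edge-based representation beats vertex-based representation in shortest path problems. In *Proc. of the Genetic and Evolutionary Computation Conference (GECCO '10)*, 2010.

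[6] B. Doerr, D. Johannsen, and C. Winzen. Multiplicative drift analysis. *Algorithmica*, 64(4):673–697, 2012.

[7] B. Doerr, T. Kötzing, J. Lengler, and C. Winzen. Black-box complexities of combinatorial problems. *Theoretical Computer Science*, 471:84–106, 2013. arXiv:1108.0342.

[8] C. Doerr. Complexity theory for discrete black-box optimization heuristics. In *Theory of Evolutionary Computation*. Springer, 2020. arXiv:1801.02037.

[9] S. Droste, T. Jansen, and I. Wegener. Upper and lower bounds for randomized search heuristics in black-box optimization. *Theory of Computing Systems*, 39(4):525–544, 2006.

[10] D. Eppstein. Dynamic Euclidean minimum spanning trees and extrema of binary functions. *Discrete & Computational Geometry*, 13:111–122, 1995.

[11] G. N. Frederickson and D. B. Johnson. The complexity of selection and ranking in X+Y and matrices with sorted columns. *Journal of Computer and System Sciences*, 24(2):197–208, 1982.

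[12] L. Georgiadis and R. E. Tarjan. Dominator tree certification and divergent spanning trees. *ACM Transactions on Algorithms*, 12(1), Article 11, 2016.

[13] B. Kalyanasundaram and G. Schnitger. The probabilistic communication complexity of set intersection. *SIAM Journal on Discrete Mathematics*, 5(4):545–557, 1992.

[14] P. K. Lehre and C. Witt. Black-box search by unbiased variation. *Algorithmica*, 64(4):623–642, 2012.

[15] A. A. Razborov. On the distributional complexity of disjointness. *Theoretical Computer Science*, 106(2):385–390, 1992.

[16] J. Scharnow, K. Tinnefeld, and I. Wegener. The analysis of evolutionary algorithms on sorting and shortest paths problems. *Journal of Mathematical Modelling and Algorithms*, 3(4):349–366, 2004.

[17] P. M. Spira. A new algorithm for finding all shortest paths in a graph of positive arcs in average time $O(n^2\log^2 n)$. *SIAM Journal on Computing*, 2(1):28–32, 1973.

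[18] R. W. Whitty. Vertex-disjoint paths and edge-disjoint branchings in directed graphs. *Journal of Graph Theory*, 11(3):349–358, 1987.
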